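\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{setting}[lemma]{Setting}

\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\mean}{\mathsf{E}}
\newcommand{\sk}{\mathsf{S}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{A dimension-independent number of evaluations\\
of a bounded measurable reward suffices\\
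to approximate the value of Brownian drift control\\
in a ball, but not in a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Hutzenthaler and Nguyen showed that multilevel Picard (MLP) approximations suffer from the curse of dimensionality for a semilinear heat equation whose nonlinearity is a Euclidean seminorm of the gradient. We ask for which nonlinearities the solution at one point can be approximated from a number of evaluations of the terminal function that does not grow with the dimension $d$ at all. Our nonlinearities depend only on the gradient and are Lipschitz continuous in the Euclidean norm, uniformly in $d$.

For Lipschitz functions of a Euclidean seminorm, and terminal functions of bounded Gaussian variance, we construct scalar MLP approximations that reach accuracy $\eps$ with $O(\eps^{-2-\delta})$ evaluations in every dimension. The gradient at the same point requires order $d$ evaluations. For bounded measurable terminal functions we characterize all nonlinearities for which the number of evaluations stays bounded in $d$ at every fixed accuracy. For nonlinearities invariant under permutations and sign changes, the criterion is equicontinuity in the maximum norm on Euclidean spheres of bounded radius. For drift control in $\ell^q$-balls of Euclidean radius one, it holds exactly when $q\le2$. The negative results for the value use discontinuous terminal functions.
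\end{abstract}

\tableofcontents

\section{Introduction}

Control problems with many agents lead to Hamilton-Jacobi-Bellman equations in a large dimension $d$. Often only the optimal value at the initial state is wanted, and the expensive step is to evaluate the reward. Without control this value is an integral, which the Monte Carlo method approximates from a number of evaluations independent of $d$. In this article we study when this remains possible if the drift is controlled.

Our guiding example is the following. Let $W$ be a standard Brownian motion in $\R^d$, let $\mathcal K\subseteq\R^d$ be nonempty, compact and convex, and let $g\colon\R^d\to\R$ be a reward. The optimal value over progressively measurable $\mathcal K$-valued controls,
\begin{equation}\label{eq:control}
\sup_{C}\E\Big[g\Big(W_1+\int_0^1C_t\,dt\Big)\Big],
\end{equation}
equals $u(0,0)$, where $f(z)=\sup_{c\in\mathcal K}\langle c,z\rangle$ and
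\begin{equation}\label{eq:PDE}
\tfrac{\partial}{\partial t}u+\tfrac12\Delta_xu+f(\nabla_xu)=0\quad\text{on }[0,1)\times\R^d,\qquad u(1,\cdot)=g.
\end{equation}
If $g$ is an indicator function, then \eqref{eq:control} is the largest probability of ending in a target set.

Multilevel Picard (MLP) approximations \cite{EHJK,HJKNW} solve semilinear heat equations at a cost polynomial in $d$ and in the reciprocal accuracy $1/\eps$ if the nonlinearity is Lipschitz continuous and gradient-independent. This extends to gradient-dependent nonlinearities whose coordinatewise Lipschitz constants have a bounded sum \cite{HJK,NNW}, a condition which implies Lipschitz continuity in the maximum norm. Hutzenthaler and Nguyen \cite{HN} showed that the Euclidean norm behaves differently. For $f(z)=(\sum_{j=2}^dz_j^2)^{1/2}$ and $g(x)=|x_1|$, the error of the MLP approximation of $(u,\nabla_xu)(0,0)$ with $n$ levels and fixed sample sizes grows at least like $d^{n/2}$. Very recently Beretti, Do, Fern\'andez-Hern\'andez, Jentzen and Kuckuck \cite[Theorem~1.1]{RLP} obtained the cost $O(d^2\eps^{-7})$ with a different method. That theorem assumes bounded Lipschitz data and a nonlinearity which, together with its derivative, is locally Lipschitz continuous in the Euclidean norm. The nonlinearity may also depend on $u$.

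All these methods estimate the vector $\nabla_xu$, and in \cite{HN} a factor $\sqrt d$ is lost for it at every level. Yet the nonlinearity in \cite{HN} uses a single number, the length of a projection of this vector. This suggests the following question.
\begin{quote}
\emph{For which nonlinearities can $u(0,0)$ be approximated from a number of evaluations of $g$ that is bounded in $d$, and hence far too small to approximate even one gradient?}
\end{quote}
We show that the equation of \cite{HN} has this property, with almost the Monte Carlo rate. We then determine all equations \eqref{eq:PDE} with uniformly Lipschitz nonlinearities that have it for bounded measurable $g$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\gamma_d$ for the standard normal law on $\R^d$. Let $\mathcal L_d$ be the set of Borel functions $g\colon\R^d\to\R$ with $\|g\|_\gamma^2=\int g^2\,d\gamma_d<\infty$. Let $\Lip_{d,L}$ be the set of $f\colon\R^d\to\R$ with $f(0)=0$ and $|f(z)-f(z')|\le L\|z-z'\|$ for all $z,z'$. For such $f$ and $g$ we denote by $u_{f,g}$ the value at $(0,0)$ of the mild solution of \eqref{eq:PDE}, and by $\nabla u_{f,g}$ its gradient there; see Lemma~\ref{lem:stab} and Remark~\ref{rem:mild}.

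An \emph{algorithm with $N$ evaluations} draws a random seed, successively evaluates $g$ at $N$ points, and returns an output. Each point and the output are measurable functions of the seed and of the values seen so far. The algorithm may depend on $d$, $f$ and the desired accuracy. Its \emph{error on} $\mathcal G\subseteq\mathcal L_d$ is the supremum over $g\in\mathcal G$ of its root mean square error. We write $\nn(f,\mathcal G,\eps)\in\N\cup\{\infty\}$ for the least $N$ for which some algorithm approximates $u_{f,g}$ with error at most $\eps$ on $\mathcal G$.

\begin{theorem}\label{thm:rate}
Let $L,\delta\in(0,\infty)$. Then there is $c\in(0,\infty)$ with the following property. Let $d\in\N$ and $\eps\in(0,\frac13]$, let $A\in\R^{d\times d}$ be symmetric with eigenvalues in $[0,1]$, let $F\in\Lip_{1,L}$, and let
\[
f(z)=F(\|Az\|),\qquad\mathcal G=\{g\in\mathcal L_d\colon\var[g(W_1)]\le1\}.
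\]
Then
\begin{enumerate}[i)]
\item it holds that $\frac17\eps^{-2}\le\nn(f,\mathcal G,\eps)\le c\,\eps^{-2-\delta}$, and
\item $\nabla u_{f,g}$ can be approximated with error at most $\eps$ on $\mathcal G$ from at most $c\,d\,\eps^{-2-\delta}$ evaluations, but not from fewer than $\frac89d$ evaluations.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} follows from Corollary~\ref{cor:rate} and Proposition~\ref{prop:simple}. By the Gaussian Poincar\'e inequality $\mathcal G$ contains all $1$-Lipschitz functions. The equation of \cite{HN} is the case $F(r)=r$, $A=\mathrm{diag}(0,1,\dots,1)$. The upper bounds are attained by explicit non-adaptive MLP approximations whose recursion involves only scalar unknowns. For diagonal $A$ the approximation of $u_{f,g}$ takes $O(d\,\eps^{-2-\delta})$ operations in total.

Theorem~\ref{thm:char} below gives the general characterization in terms of polynomial approximations. For symmetric nonlinearities it becomes an explicit condition, in which the maximum norm and the Euclidean norm both appear. Let $\mathcal G_{d,B}$ be the set of Borel functions from $\R^d$ to $[-B,B]$.

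\begin{theorem}\label{thm:sym}
Let $L\in(0,\infty)$, and for every $d\in\N$ let $f_d\in\Lip_{d,L}$ be invariant under permutations and sign changes of the coordinates. Then $\sup_{d}\nn(f_d,\mathcal G_{d,B},\eps)<\infty$ holds for all $B,\eps\in(0,\infty)$ if and only if for every $R\in(0,\infty)$
\begin{equation}\label{eq:criterion}
\lim_{\tau\downarrow0}\ \sup_{d\in\N}\ \sup\big\{|f_d(z)-f_d(z')|\colon\ \|z\|=\|z'\|\le R,\ \|z-z'\|_\infty\le\tau\big\}=0.
\end{equation}
\end{theorem}

Theorem~\ref{thm:sym} follows from Proposition~\ref{prop:sym} and Theorem~\ref{thm:char}. In Corollary~\ref{cor:lq} we apply it to \eqref{eq:control} with indicator rewards, where $\mathcal K$ is the largest $\ell^q$-ball inside the Euclidean unit ball. For $q\le2$ the number of evaluations is bounded in $d$. For $q>2$, which includes the cube, and every $\alpha<1$, there is a fixed accuracy at which every algorithm needs more than $d^\alpha$ evaluations for large $d$. So the Euclidean ball is the last member of this scale with a dimension-independent bound.

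These results have two limitations. The upper bounds in Theorems~\ref{thm:sym} and~\ref{thm:char} count only evaluations of $g$, and we do not prove that they are polynomial in $1/\eps$. The lower bounds for $u_{f,g}$ use discontinuous $g$, and we do not know the corresponding characterization for $1$-Lipschitz $g$.

Several ingredients come from other areas. De, Mossel and Neeman \cite[Lemmas~5 and~12]{DMN} estimated the inner product of a Gaussian-smoothed gradient with a random direction from a dimension-independent number of queries. Lemma~\ref{lem:sketch} is a version with almost the Monte Carlo rate. It isolates the linear part by a signed combination of noise operators, as in Pisier's $K$-convexity estimate \cite{Pisier}. Recovering a norm from random projections is standard in streaming algorithms \cite{Indyk}, and power sums of linear coefficients were estimated with correlated signs in \cite{MORS}. The compact space in Proposition~\ref{prop:sym} is a variant of Kingman's simplex \cite{Kingman}. Our lower bounds draw on the polynomial method \cite{BBCMW} and on moment matching \cite{LNS,CL}. For linear contextual bandits it was shown in \cite{KVB} that the optimal value can be estimated with fewer samples than are needed to learn a good policy.

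\section{Upper bounds for scalar MLP approximations with nonlinearities of Euclidean type}

We first write \eqref{eq:PDE} as a fixed-point equation for $v(t,x)=\sqrt{1-t}\,\nabla_xu(t,x)$. As in \cite{NNW}, time is sampled from the arcsine law. All errors are measured along a Brownian path, so no regularity of $g$ is needed.

\begin{setting}\label{set:base}
Let $d\in\N$, $L\in(0,\infty)$, $f\in\Lip_{d,L}$, $g\in\mathcal L_d$. Let $W$ be a standard Brownian motion in $\R^d$, let $Z,Z',\xi$ have law $\gamma_d$, let $\rr$ have density $(\pi\sqrt{r(1-r)})^{-1}$ on $(0,1)$, and assume that these are independent. Random fields are jointly measurable, and independent of these variables unless explicitly built from them. Write $\|Y\|_{L^2}=(\E[\|Y\|^2])^{1/2}$. For $t\in[0,1)$, $r\in(0,1)$, $x,y\in\R^d$, $\lambda\ge0$, and a random field $\phi(t,x,\eta)$, which need not depend on $\eta\in\R^d$, let
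\[
P_{t,x}(r,y)=\big(t+(1-t)r,\ x+\sqrt{(1-t)r}\,y\big),\qquad
\tn{\phi}_\lambda=\sup_{t\in[0,1)}e^{-\lambda(1-t)}\|\phi(t,W_t,\xi)\|_{L^2}.
\]
Let $\mathcal V$ be the Banach space of Borel functions $v\colon[0,1)\times\R^d\to\R^d$ with $\tn v_0<\infty$, modulo those with $\tn v_0=0$. For $v\in\mathcal V$ let $(\mathcal Nv)(t,x)=\sqrt{1-t}\,f\big(v(t,x)/\sqrt{1-t}\big)$ and
\begin{equation}\label{eq:Phi}
(\Phi v)(t,x)=\E\Big[\Big(g(x+\sqrt{1-t}\,Z)+\pi\sqrt{1-t}\,(\mathcal Nv)(P_{t,x}(\rr,Z))\Big)Z\Big],
\end{equation}
with the value $0$ where the expectation does not exist.
\end{setting}

Note that $\mathcal N0=0$ and $|\mathcal Nv-\mathcal N\tilde v|\le L\|v-\tilde v\|$ pointwise. The coordinates of $Z$ are orthonormal, so Bessel's inequality gives for every real square-integrable $Y$ that
\begin{equation}\label{eq:Bessel}
\|\E[YZ]\|\le\|Y\|_{L^2}.
\end{equation}

\begin{lemma}\label{lem:weight}
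Assume Setting~\ref{set:base} and let $\kappa_\lambda=\pi(\E[\min\{1,(\lambda\rr)^{-1}\}])^{1/2}$ for $\lambda>0$. Then $\lim_{\lambda\to\infty}\kappa_\lambda=0$, and for all $t\in[0,1)$ and all random fields $\phi(t,x)$ it holds that
\[
\pi\sqrt{1-t}\,\|\phi(P_{t,W_t}(\rr,Z))\|_{L^2}\le\kappa_\lambda e^{\lambda(1-t)}\tn\phi_\lambda.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
The limit follows from dominated convergence. Given $\rr$, the point $P_{t,W_t}(\rr,Z)$ has the law of $(s,W_s)$ with $1-s=(1-t)(1-\rr)$. So the square of the left-hand side is at most $\pi^2e^{2\lambda(1-t)}\E[(1-t)e^{-2\lambda(1-t)\rr}]\tn\phi_\lambda^2$. Finally, $(1-t)e^{-2\lambda(1-t)\rr}\le\min\{1,(\lambda\rr)^{-1}\}$.
\end{proof}

\begin{lemma}\label{lem:stab}
Assume Setting~\ref{set:base}. Then $\Phi$ has a unique fixed point $v\in\mathcal V$. Let
\begin{equation}\label{eq:value}
u_{f,g}=\E\big[g(Z)+\pi\sqrt\rr\,(\mathcal Nv)(\rr,\sqrt\rr Z)\big],\qquad\nabla u_{f,g}=v(0,0).
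\end{equation}
There is $\cc\in[1,\infty)$, depending only on $L$, such that
\begin{enumerate}[i)]
\item $\tn v_\lambda\le2\|g\|_\gamma$ whenever $L\kappa_\lambda\le\frac12$, and $\tn{\Phi^n0-v}_0\le\cc\,2^{-n}\|g\|_\gamma$ for all $n\in\N_0$, and
\item for all $\tilde g\in\mathcal L_d$, with $\zeta=g-\tilde g$ and $a_\zeta(t)=\big\|\E[\zeta(W_t+\sqrt{1-t}\,Z)Z\,|\,W_t]\big\|_{L^2}$,
\begin{equation}\label{eq:stab}
|u_{f,g}-u_{f,\tilde g}|\le|\E[\zeta(Z)]|+\cc\int_0^1\frac{a_\zeta(t)}{\sqrt{1-t}}\,dt
\qquad\text{and}\qquad
|u_{f,g}-u_{f,\tilde g}|\le\cc\|\zeta\|_\gamma.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By \eqref{eq:Bessel} and Lemma~\ref{lem:weight} we have $\tn{\Phi0}_\lambda\le\|g\|_\gamma$ and $\tn{\Phi v-\Phi\tilde v}_\lambda\le L\kappa_\lambda\tn{v-\tilde v}_\lambda$. Moreover, $\tn\cdot_\lambda\le\tn\cdot_0\le e^\lambda\tn\cdot_\lambda$. Banach's fixed-point theorem gives existence, uniqueness, and i).

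Next, let $\tilde v$ be the fixed point for $\tilde g$. The function $\Delta(t)=\|(v-\tilde v)(t,W_t)\|_{L^2}/\sqrt{1-t}$ is integrable. The density of $t+(1-t)\rr$ at $s\in(t,1)$ is $(\pi\sqrt{(s-t)(1-s)})^{-1}$. This, \eqref{eq:Phi}, \eqref{eq:value}, Minkowski's inequality, and \eqref{eq:Bessel} show that
\[
\Delta(t)\le\frac{a_\zeta(t)}{\sqrt{1-t}}+L\int_t^1\frac{\Delta(s)}{\sqrt{s-t}}\,ds,
\qquad
|u_{f,g}-u_{f,\tilde g}|\le|\E[\zeta(Z)]|+L\int_0^1\Delta(s)\,ds.
\]
Multiply the first inequality by $e^{\lambda t}$ with $\lambda=4\pi L^2$ and integrate. Since $L\int_0^se^{\lambda t}(s-t)^{-1/2}\,dt\le\frac12e^{\lambda s}$, we get $\int_0^1\Delta(t)\,dt\le2e^\lambda\int_0^1a_\zeta(t)(1-t)^{-1/2}\,dt$. This proves the first bound in \eqref{eq:stab}. The second follows from $a_\zeta\le\|\zeta\|_\gamma$ after enlarging $\cc$.
\end{proof}

\begin{remark}[Mild solutions]\label{rem:mild}
For a classical solution $u$ of \eqref{eq:PDE} with bounded gradient, \eqref{eq:value} is Duhamel's formula at $(0,0)$, and $v=\Phi v$ is the spatial derivative of Duhamel's formula multiplied by $\sqrt{1-t}$. So \eqref{eq:value} agrees with the classical notion. For $f(z)=\sup_{c\in\mathcal K}\langle c,z\rangle$ and smooth compactly supported $g$, the number $u_{f,g}$ equals \eqref{eq:control}; see, e.g., \cite[Chapter~4]{YZ}. Both are continuous in $\|\cdot\|_\gamma$, by \eqref{eq:stab} and by Girsanov's theorem, so they agree for all $g\in\mathcal L_d$.

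Our proofs use only \eqref{eq:Phi} and \eqref{eq:value}. These show directly that $u_{f,0}=0$, that adding a constant to $g$ adds it to $u_{f,g}$ and leaves $v$ unchanged, and that $g=\langle z,\cdot\rangle$ has $v(t,x)=\sqrt{1-t}\,z$ and $u_{f,g}=f(z)$.
\end{remark}

The usual estimator of $\E[Y(Z)Z]$ carries the weight $Z$, whose length is about $\sqrt d$. We estimate only its inner product with a random direction. The direction enters through the sample points, and the weights are scalars.

\begin{setting}\label{set:sketch}
Assume Setting~\ref{set:base}, let $A\in\R^{d\times d}$ be symmetric with eigenvalues in $[0,1]$, and let $\bar A=(I-A^2)^{1/2}$. For $M\in\N$ let $K=K_M=1+\lfloor\log_2M\rfloor$, let $\vartheta_k=\frac{(2k-1)\pi}{2K}$, and let $(\sigma,\rho)$ be a random pair obtained by choosing $k\in\{1,\dots,2K\}$ with probability $(2K\sin(\vartheta_k/2))^{-2}$ and putting
\[
\sigma=2K(-1)^{k+1},\qquad\rho=\tfrac12\sin\vartheta_k.
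\]
For a real random field $Y$ on $\R^d$ and $\eta\in\R^d$ let
\begin{equation}\label{eq:sketch}
\sk_M[Y](\eta)=\frac1M\sum_{i=1}^M\sigma_i\,Y_i\Big(A\big(\rho_i\eta+(1-\rho_i^2)^{1/2}Z_i\big)+\bar AZ_i'\Big),
\end{equation}
where $Y_i$, $(\sigma_i,\rho_i)$, $Z_i$, $Z_i'$ are independent copies of $Y$, $(\sigma,\rho)$, $Z$, $Z'$. Let $\mean_M[X]$ denote the arithmetic mean of $M$ independent copies of $X$. Every summand of every occurrence of $\sk_M[\,\cdot\,]$ or $\mean_M[\,\cdot\,]$ uses new independent copies of all random objects inside the brackets.
\end{setting}

\begin{lemma}\label{lem:sketch}
Assume Setting~\ref{set:sketch}. Then the probabilities there sum to one, and for all $M\in\N$ and all real random fields $Y$ on $\R^d$ with $\|Y(Z)\|_{L^2}<\infty$ that are independent of $(Z,Z',\xi)$ it holds that
\[
\big\|\sk_M[Y](\xi)-\langle A\,\E[Y(Z)Z],\xi\rangle\big\|_{L^2}\le\frac{\sqrt5\,K_M}{\sqrt M}\,\|Y(Z)\|_{L^2}.
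\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
The interpolation formula of M.~Riesz \cite{Riesz} states that every trigonometric polynomial $T$ of degree at most $K$ satisfies
\[
T'(0)=\sum_{k=1}^{2K}\frac{(-1)^{k+1}T(\vartheta_k)}{4K\sin^2(\vartheta_k/2)}.
\]
The choice $T(\vartheta)=\sin(K\vartheta)$ shows that the probabilities sum to one. The choice $T(\vartheta)=(\frac12\sin\vartheta)^j$ and the bound $|\rho|\le\frac12$ show that
\begin{equation}\label{eq:moments}
\E[\sigma\rho^j]=\1_{\{j=1\}}\quad(0\le j\le K),\qquad|\E[\sigma\rho^j]|\le K2^{-K}\le K/\sqrt M\quad(j>K).
\end{equation}

Next, let $y(\eta)=\E[Y(A\eta+\bar AZ')]$. The vector $X=AZ+\bar AZ'$ has law $\gamma_d$, so $\|y\|_\gamma\le\|Y(Z)\|_{L^2}$. Let $y=\sum_{j\ge0}y_j$ be the orthogonal decomposition of $y$ by Hermite degree. Since $\E[Z|X]=AX$,
\[
y_1(\eta)=\langle\E[y(Z)Z],\eta\rangle=\langle\E[Y(X)Z],\eta\rangle=\langle A\,\E[Y(X)X],\eta\rangle.
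\]
Mehler's formula $\E[y(r\eta+\sqrt{1-r^2}Z)]=\sum_jr^jy_j(\eta)$ for $r\in[-1,1]$ gives
\[
\E\big[\sk_M[Y](\xi)\,\big|\,\xi\big]=\sum_{j\ge0}\E[\sigma\rho^j]\,y_j(\xi).
\]
By \eqref{eq:moments} and orthogonality, the squared $L^2$-distance between this and $y_1(\xi)$ is at most $K^2M^{-1}\|Y(Z)\|_{L^2}^2$.

Finally, for $\eta=\xi$ the summands in \eqref{eq:sketch} are conditionally i.i.d.\ given $\xi$. Each sample point has law $\gamma_d$, and $|\sigma_i|=2K$. So the expected conditional variance is at most $4K^2M^{-1}\|Y(Z)\|_{L^2}^2$. Adding the two bounds completes the proof.
\end{proof}

If $f(z)=F(\|Az\|)$, then the identity $\|Az\|=\sqrt{\pi/2}\,\E[|\langle Az,\xi\rangle|]$ shows that these inner products determine the nonlinearity. So the Picard iteration can be run on the scalar function $\langle Av(t,x),\eta\rangle$. In the following setting $V_n$ approximates this function and $H_n$ approximates $\mathcal Nv$.

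\begin{setting}[Scalar MLP approximations]\label{set:MLP}
Assume Setting~\ref{set:sketch}, let $F\in\Lip_{1,L}$ satisfy $f(z)=F(\|Az\|)$ for all $z\in\R^d$, and let $m\ge5$ be an integer. Let $V_0=H_0=0$, and for $n\in\N$, $t\in[0,1)$, $x,\eta\in\R^d$ let
\begin{align}
V_n(t,x,\eta)&=\sk_{m^n}\big[g(x+\sqrt{1-t}\,\cdot)\big](\eta)
+\pi\sqrt{1-t}\sum_{\ell=1}^{n-1}\sk_{m^{n-\ell}}\big[(H_\ell-H_{\ell-1})(P_{t,x}(\rr,\cdot))\big](\eta),\label{eq:V}\\
H_n(t,x)&=\sqrt{1-t}\;F\bigg(\sqrt{\frac{\pi}{2(1-t)}}\,\sum_{\ell=1}^n\mean_{m^{n-\ell}}\big[|V_\ell(t,x,\xi)|-|V_{\ell-1}(t,x,\xi)|\big]\bigg).\label{eq:H}
\end{align}
With $\Lambda=\Lambda_n=\lceil2d+8n\log m\rceil$ and $\bar Z=Z\1_{\{\|Z\|^2\le\Lambda\}}$ let
\begin{align*}
U_n&=\mean_{m^n}[g(Z)]+\pi\sum_{\ell=1}^n\mean_{m^{n-\ell}}\big[\sqrt\rr\,(H_\ell-H_{\ell-1})(\rr,\sqrt\rr Z)\big],\\
G_n&=\mean_{\Lambda m^n}[g(Z)\bar Z]+\pi\sum_{\ell=1}^n\mean_{\Lambda m^{n-\ell}}\big[(H_\ell-H_{\ell-1})(\rr,\sqrt\rr Z)\,\bar Z\big].
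\end{align*}
\end{setting}

\begin{proposition}\label{prop:MLP}
Assume Setting~\ref{set:MLP} and let $\theta=2/\sqrt m$. Then there is $c_0\in(0,\infty)$, depending only on $L$ and $m$, such that for all $n\in\N$
\begin{enumerate}[i)]
\item it holds that $\|U_n-u_{f,g}\|_{L^2}+\|G_n-\nabla u_{f,g}\|_{L^2}\le c_0\theta^n\|g\|_\gamma$, and
\item the total number of Monte Carlo summands, over all depths of the recursion, is at most $7(8m)^n$ for $U_n$ and at most $7\Lambda_n(8m)^n$ for $G_n$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:MLP}]
Let $s_j=\sqrt5\,K_{m^j}m^{-j/2}$ and
\[
c_1=\sum_{j\ge1}s_j\theta^{-j}=\sqrt5\sum_{j\ge1}K_{m^j}2^{-j}\in[1,\infty).
\]
Choose $\lambda$, depending only on $L$ and $m$, such that $\kappa=\kappa_\lambda$ satisfies
\begin{equation}\label{eq:lambda}
7L\kappa\theta^{-2}(1+2c_1)\le\tfrac12.
\end{equation}
Let $v$ be the fixed point of $\Phi$, let $w(t,x,\eta)=\langle Av(t,x),\eta\rangle$ and $h=\mathcal Nv$, and let
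\[
a_n=\tn{V_n-w}_\lambda,\qquad b_n=\tn{H_n-h}_\lambda,\qquad\beta=2c_1\|g\|_\gamma.
\]
We prove by induction that
\begin{equation}\label{eq:induction}
a_n\le\beta\theta^n\qquad\text{and}\qquad b_n\le7L\beta\theta^{n-1}.
\end{equation}
For $n=0$ this follows from Lemma~\ref{lem:stab}~i). Let $n\in\N$ and assume \eqref{eq:induction} for all smaller indices.

First, apply Lemma~\ref{lem:sketch} to each term of \eqref{eq:V} for fixed $x$, and integrate over the law of $W_t$. The inner products approximated by these terms telescope. By \eqref{eq:Phi} their sum is
\[
w(t,x,\xi)+\pi\sqrt{1-t}\,\big\langle A\,\E[(H_{n-1}-h)(P_{t,x}(\rr,Z))Z],\xi\big\rangle.
\]
This, \eqref{eq:Bessel}, Lemma~\ref{lem:weight}, the induction hypothesis, and \eqref{eq:lambda} show that
\[
a_n\le s_n\|g\|_\gamma+\kappa\Big[b_{n-1}+\sum_{\ell=1}^{n-1}s_{n-\ell}(b_\ell+b_{\ell-1})\Big]
\le\tfrac12\beta\theta^n+7L\kappa\beta\theta^{n-2}(1+2c_1)\le\beta\theta^n.
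\]
Next, the sum in \eqref{eq:H} has expectation $\E[|V_n(t,x,\xi)|]$. Replacing this sum by $\E[|w(t,x,\xi)|]$ turns $H_n$ into $h$. The Lipschitz property of $F$, the variance formula for independent means, and $m^{-j/2}=2^{-j}\theta^j$ therefore give
\[
b_n\le L\sqrt{\tfrac\pi2}\Big[a_n+\sum_{\ell=1}^n\frac{a_\ell+a_{\ell-1}}{m^{(n-\ell)/2}}\Big]\le5L\sqrt{\tfrac\pi2}\,\beta\theta^{n-1}\le7L\beta\theta^{n-1}.
\]
This proves \eqref{eq:induction}.

The same telescoping, \eqref{eq:value}, and Lemma~\ref{lem:weight} with $t=0$ yield
\begin{equation}\label{eq:Uerror}
\|U_n-u_{f,g}\|_{L^2}\le\frac{\|g\|_\gamma}{m^{n/2}}+\kappa e^\lambda\Big[b_n+\sum_{\ell=1}^n\frac{b_\ell+b_{\ell-1}}{m^{(n-\ell)/2}}\Big]
\le\theta^n\|g\|_\gamma+35L\kappa e^\lambda\beta\theta^{n-2}.
\end{equation}
Let $Y=g(Z)+\pi h(\rr,\sqrt\rr Z)$. Then $\nabla u_{f,g}=\E[YZ]$ and $\|Y\|_{L^2}\le(1+e^\lambda)\|g\|_\gamma$. By \eqref{eq:Bessel} and $\|\bar Z\|^2\le\Lambda$, the right-hand side of \eqref{eq:Uerror} also bounds $\|G_n-\E[Y\bar Z]\|_{L^2}$. Markov's inequality for $e^{\|Z\|^2/4}$ gives $\P(\|Z\|^2>\Lambda)\le2^{d/2}e^{-\Lambda/4}\le m^{-2n}$. Hence, by H\"older's inequality,
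\[
\|\E[Y(Z-\bar Z)]\|=\sup_{\|z\|=1}\E\big[Y\langle z,Z\rangle\1_{\{\|Z\|^2>\Lambda\}}\big]\le3^{1/4}m^{-n/2}\|Y\|_{L^2}.
\]
This proves i).

Finally, the numbers $\mathfrak v_n$ and $\mathfrak h_n$ of summands for one value of $V_n$ and $H_n$ satisfy $\mathfrak v_0=\mathfrak h_0=0$ and
\[
\mathfrak v_n=m^n+\sum_{\ell=1}^{n-1}m^{n-\ell}(1+\mathfrak h_\ell+\mathfrak h_{\ell-1}),\qquad
\mathfrak h_n=\sum_{\ell=1}^nm^{n-\ell}(1+\mathfrak v_\ell+\mathfrak v_{\ell-1}).
\]
Since $\frac18+\frac67\le1$ and $\frac{16}7\le3$, induction gives $\mathfrak v_n\le(8m)^n$ and $\mathfrak h_n\le3(8m)^n$. So $U_n$ has at most $(\frac18+\frac{48}7)(8m)^n$ summands, and $G_n$ has $\Lambda$ times as many. This proves ii).
\end{proof}

\begin{corollary}\label{cor:rate}
The upper bounds in Theorem~\ref{thm:rate} hold. If $A$ is diagonal, then the approximation of $u_{f,g}$ takes at most $c\,d\,\eps^{-2-\delta}$ operations. Here an operation is an arithmetic operation, a comparison, a square root, a draw of a scalar random variable, or an evaluation of $\sin$, $F$ or $g$.
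\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Choose $m\ge5$ with $8m\le(\sqrt m/2)^{2+\delta/2}$, and let $n\in\N$ be minimal with $\sqrt2\,c_0\theta^n\le\eps$. Draw an independent $Z_0$ with law $\gamma_d$, apply Setting~\ref{set:MLP} to $g-g(Z_0)$, and add $g(Z_0)$ to $U_n$. We have $\E[\|g-g(Z_0)\|_\gamma^2]=2\var[g(Z)]\le2$. So Proposition~\ref{prop:MLP} and Remark~\ref{rem:mild} show that both errors are at most $\eps$.

Moreover, $(8m)^n=O(\eps^{-2-\delta/2})$ and $\Lambda_n=O(d\,\eps^{-\delta/2})$, with constants depending only on $L$ and $\delta$. Apart from its recursive calls, each summand uses at most one evaluation of $g$ and, for diagonal $A$, $O(d)$ operations.
\end{proof}

\section{Upper bounds for nonlinearities with Gaussian polynomial approximations}

Lemma~\ref{lem:sketch} requires only that the direction has law $\gamma_d$. It can therefore be applied to several directions at once, whatever their joint law. This leads to the following class of nonlinearities.

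\begin{setting}\label{set:poly}
For $d\in\N$, $j\in\N_0$ let $\mathcal M_{d,j}$ be the set of functions
\begin{equation}\label{eq:monomial}
\R^d\ni z\mapsto\E\Big[\alpha\prod_{i=1}^j\langle z,\eta_i\rangle\Big],
\end{equation}
where $\alpha$ is a random variable in $[-1,1]$, each $\eta_i$ has law $\gamma_d$, and the joint law of $(\alpha,\eta_1,\dots,\eta_j)$ is arbitrary. For $k\in\N$ let $\mathcal P_{d,k}=\{k\sum_{j=0}^kQ_j\colon Q_j\in\mathcal M_{d,j}\}$. Let $L\in(0,\infty)$ and $f_d\in\Lip_{d,L}$, $d\in\N$. We say that $(f_d)$ \emph{has Gaussian polynomial approximations} if for all $\eps,R\in(0,\infty)$ there is $k\in\N$ such that for every $d\in\N$ some $Q\in\mathcal P_{d,k}$ satisfies $\sup_{\|z\|\le R}|f_d(z)-Q(z)|\le\eps$.
\end{setting}

By taking mixtures and changing the sign of $\alpha$, we see that $\mathcal M_{d,j}$ is convex and symmetric. So $\mathcal P_{d,k}$ contains every linear combination of elements of $\mathcal M_{d,0},\dots,\mathcal M_{d,k}$ whose coefficients have absolute sum at most $k$. By taking independent tuples, we see that a product of elements of $\mathcal M_{d,j}$ and $\mathcal M_{d,l}$ lies in $\mathcal M_{d,j+l}$. Let $\mu_j$ be the $j$-th absolute moment of $\gamma_1$. H\"older's inequality bounds the absolute value of \eqref{eq:monomial} by $\mu_j\|z\|^j$.

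\begin{proposition}\label{prop:suff}
Assume Setting~\ref{set:poly} and assume that $(f_d)$ has Gaussian polynomial approximations. Then $\sup_d\nn(f_d,\mathcal G_{d,B},\eps)<\infty$ for all $B,\eps\in(0,\infty)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Fix $B$ and use Setting~\ref{set:sketch} with $A=I$, $f=f_d$, $g\in\mathcal G_{d,B}$. All numerical parameters chosen below are independent of $d$ and $g$. We call a random field \emph{cheap} if each of its values is the output of an algorithm whose number of evaluations is bounded independently of $d$, $g$ and the arguments.

Let $v_n=\Phi^n0$, $w_n(t,x,\eta)=\langle v_n(t,x),\eta\rangle$ and $h_n=\mathcal Nv_n$. Let $\beta_0=0$ and $\beta_{n+1}=B+\pi L\beta_n$. By \eqref{eq:Bessel} we have $\|v_n\|\le\beta_n$ and $|h_n|\le L\beta_n$ pointwise. Consider the following statements.
\begin{enumerate}
\item[(A$_n$)] For every $\eps>0$ there is a cheap field $V$ with $\tn{V-w_n}_0\le\eps$.
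\item[(B$_n$)] For every $\eps>0$ there is a cheap field $H$ with $|H|\le L\beta_n$ and
\[
\sup_{t\in[0,1)}\pi\sqrt{1-t}\,\|(H-h_n)(P_{t,W_t}(\rr,Z))\|_{L^2}\le\eps.
\]
\end{enumerate}
Statement (A$_0$) holds with $V=0$.

First, we show that (A$_n$) implies (B$_n$). Let $\tau\in(0,1)$ and $R=1+\beta_n/\sqrt\tau$. Choose $k$ and $Q\in\mathcal P_{d,k}$ with $|f_d-Q|\le\tau$ on the ball of radius $R$. Let $(\alpha_j,\eta_{j,1},\dots,\eta_{j,j})$, $0\le j\le k$, be tuples representing $Q$, independent of everything else. For $T\ge1$ let $\psi$ be the projection of $\R$ onto $[-T,T]$. All real $r_1,\dots,r_j$ satisfy
\[
\Big|\prod_ir_i-\prod_i\psi(r_i)\Big|\le\frac1T\Big(\prod_i|r_i|\Big)\sum_i|r_i|.
\]
By H\"older's inequality we can thus choose $T$, depending only on $k,R,\tau$, such that for $\|z\|\le R$
\begin{equation}\label{eq:clip}
\Big|f_d(z)-k\sum_{j=0}^k\E\Big[\alpha_j\prod_{i=1}^j\psi(\langle z,\eta_{j,i}\rangle)\Big]\Big|\le2\tau.
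\end{equation}
Given $M\in\N$ and a cheap field $V$, let $H(t,x)$ be the projection onto $[-L\beta_n,L\beta_n]$ of
\[
k\sqrt{1-t}\sum_{j=0}^k\mean_M\Big[\alpha_j\prod_{i=1}^j\psi\Big(\frac{V(t,x,\eta_{j,i})}{\sqrt{1-t}}\Big)\Big].
\]
This field is cheap. For $t\le1-\tau$ we can apply \eqref{eq:clip} to $z=v_n(t,x)/\sqrt{1-t}$. The products are bounded by $T^k$ and are $T^k$-Lipschitz in each argument of $\psi$, and each $\eta_{j,i}$ has law $\gamma_d$. Hence for $t\le1-\tau$
\[
\|(H-h_n)(t,W_t)\|_{L^2}\le2\tau+k(k+1)T^k\big(M^{-1/2}+k\tn{V-w_n}_0\big).
\]
By (A$_n$) we can choose $M$ and $V$ so that this is at most $3\tau$. For $t>1-\tau$ we use $|H-h_n|\le2L\beta_n$. Since $(1-t)\1_{\{(1-t)(1-\rr)<\tau\}}\le\min\{1,\tau/(1-\rr)\}$, we obtain for all $t\in[0,1)$ that
\[
(1-t)\|(H-h_n)(P_{t,W_t}(\rr,Z))\|_{L^2}^2\le9\tau^2+4L^2\beta_n^2\,\E\big[\min\{1,\tfrac{\tau}{1-\rr}\}\big].
\]
The right-hand side tends to $0$ as $\tau\downarrow0$. This proves (B$_n$).

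Next, (B$_n$) implies (A$_{n+1}$). Indeed, with $H$ as in (B$_n$), the field
\[
V(t,x,\eta)=\sk_M\big[g(x+\sqrt{1-t}\,\cdot)+\pi\sqrt{1-t}\,H(P_{t,x}(\rr,\cdot))\big](\eta)
\]
is cheap. Lemma~\ref{lem:sketch} and \eqref{eq:Bessel} give $\tn{V-w_{n+1}}_0\le\sqrt5\,K_MM^{-1/2}\beta_{n+1}+\eps$.

So (B$_n$) holds for all $n$. With $H$ as in (B$_n$), Lemma~\ref{lem:stab}~i) shows that $\mean_M[g(Z)+\pi\sqrt\rr\,H(\rr,\sqrt\rr Z)]$ approximates $u_{f_d,g}$ with error at most $\beta_{n+1}M^{-1/2}+\eps+\pi L\cc B2^{-n}$. Choosing first $n$ and then $M$ large completes the proof.
\end{proof}

For symmetric nonlinearities the approximating polynomials reduce to polynomials in even power sums. The first of these is the squared Euclidean norm, and all others are continuous in the maximum norm on Euclidean balls. This is the source of condition \eqref{eq:criterion}.

\begin{proposition}\label{prop:sym}
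Assume Setting~\ref{set:poly} and assume that every $f_d$ is invariant under permutations and sign changes of the coordinates. Then $(f_d)$ has Gaussian polynomial approximations if and only if \eqref{eq:criterion} holds for every $R\in(0,\infty)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Fix $\eps,R>0$. Let $\omega(\tau)$ be the double supremum in \eqref{eq:criterion}, and let $\Sigma_i(z)=\sum_lz_l^{2i}$ for $i\in\N$. For $i\ge2$ and all vectors or sequences $z,z'$ of Euclidean norm at most $R$ it holds that
\begin{equation}\label{eq:power}
|\Sigma_i(z)-\Sigma_i(z')|\le2i\|z-z'\|_\infty\sum_l\big(|z_l|^{2i-1}+|z_l'|^{2i-1}\big)\le4iR^{2i-1}\|z-z'\|_\infty.
\end{equation}

First, assume that $(f_d)$ has Gaussian polynomial approximations, and choose $k$ and $Q$ for $\eps,R$. The average $\bar Q$ of $Q$ over all signed permutations of its argument also satisfies $|f_d-\bar Q|\le\eps$ on the ball of radius $R$. Expand the average of \eqref{eq:monomial} in monomials $z_{l_1}\cdots z_{l_j}$, and group these by the partition $\Pi$ of $\{1,\dots,j\}$ that records which indices agree. The result is
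\[
\sum_\Pi c_\Pi\,m_\Pi(z),\qquad m_\Pi(z)=\sum_{(l_b)_{b\in\Pi}\text{ distinct}}\ \prod_{b\in\Pi}z_{l_b}^{|b|}.
\]
Because of the sign changes, only partitions into blocks of even size occur. Each $c_\Pi$ is an average of numbers $\E[\alpha\prod_i(\eta_i)_{l_i}]$, so $|c_\Pi|\le\mu_j$. By inclusion-exclusion, $m_\Pi$ is a polynomial in $\Sigma_1,\dots,\Sigma_k$ whose coefficients depend only on $\Pi$. This, the bound $\Sigma_i\le R^{2i}$, and \eqref{eq:power} give $c_2$, depending only on $k$ and $R$, such that $|\bar Q(z)-\bar Q(z')|\le c_2\|z-z'\|_\infty$ whenever $\|z\|=\|z'\|\le R$. Hence $\limsup_{\tau\downarrow0}\omega(\tau)\le2\eps$, which proves \eqref{eq:criterion}.

Conversely, assume \eqref{eq:criterion}. Let
\[
\mathcal X=\Big\{(a,y)\in[0,R]\times[0,R]^\N\colon y_1\ge y_2\ge\dots,\ \sum_ly_l^2\le a^2\Big\}
\]
with the metric $\mathrm{dist}((a,y),(a',y'))=|a-a'|+\|y-y'\|_\infty$. This space is compact, by Fatou's lemma and the bound $y_l\le R/\sqrt l$. For $z\in\R^d$ with $\|z\|\le R$ let $\iota(z)=(\|z\|,z^*)$, where $z^*$ is the decreasing rearrangement of $(|z_l|)_l$, padded with zeros. We claim that
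\begin{equation}\label{eq:modulus}
|f_d(z)-f_d(z')|\le L\tau+\omega(\tau),\qquad\text{where }\tau=\mathrm{dist}(\iota(z),\iota(z')).
\end{equation}
By symmetry we may assume that $z$ and $z'$ are nonnegative and decreasing, that $\|z\|\ge\|z'\|$, and that $z\neq0$. Then $z''=z\|z'\|/\|z\|$ satisfies $\|z-z''\|\le\tau$, $\|z''\|=\|z'\|$ and $\|z''-z'\|_\infty\le\tau$. This proves \eqref{eq:modulus}.

Since $\omega\le2LR$ and $\omega(\tau)\to0$, there is $c_3$ with $L\tau+\omega(\tau)\le\eps+c_3\tau$ for all $\tau\ge0$. The functions
\[
\tilde f_d(\chi)=\inf\{f_d(z)+c_3\,\mathrm{dist}(\chi,\iota(z))\colon z\in\R^d,\ \|z\|\le R\},\qquad\chi\in\mathcal X,
\]
are uniformly bounded and $c_3$-Lipschitz, and $|\tilde f_d\circ\iota-f_d|\le\eps$. The functions $a^2$ and $\Sigma_i(y)$, $i\ge2$, are continuous on $\mathcal X$ by \eqref{eq:power}. They separate points, because $y_1=\lim_{i\to\infty}\Sigma_i(y)^{1/(2i)}$ and the further $y_l$ are recovered in the same way after subtraction. By the Arzel\`a-Ascoli and Stone-Weierstrass theorems there is a \emph{finite} set of polynomials in these functions such that each $\tilde f_d$ is uniformly within $\eps$ of one of them. So on the ball of radius $R$, each $f_d$ is within $2\eps$ of one of finitely many polynomials in $\Sigma_1,\Sigma_2,\dots$.

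By the remarks after Setting~\ref{set:poly}, it remains to show that $(2/\pi)^i\Sigma_i\in\mathcal M_{d,2i}$. For each coordinate $l$ independently, let $(e_{1,l},\dots,e_{2i,l})$ be uniform on the sign vectors with product $1$. Let $(\eta_j)_l=e_{j,l}|N_{j,l}|$ with independent standard normal $N_{j,l}$. Then each $\eta_j$ has law $\gamma_d$. The product of a nonempty proper subset of $e_{1,l},\dots,e_{2i,l}$ has mean zero. So $\E[\prod_j(\eta_j)_{l_j}]$ equals $(2/\pi)^i$ if $l_1=\dots=l_{2i}$ and vanishes otherwise. Hence $\E[\prod_j\langle z,\eta_j\rangle]=(2/\pi)^i\Sigma_i(z)$.
\end{proof}

\section{Lower bounds for all algorithms}

An algorithm sees exact values of $g$, chooses its points adaptively, and may use points that Brownian motion is unlikely to approach. The next lemma deals with the exact values. Fine random oscillations of $g$ hardly change $u_{f,g}$, but they turn every evaluation into a coin toss. Let $\mathcal G^\pm_{d,B}$ be the set of Borel functions from $\R^d$ to $\{-B,B\}$, and let $\cc$ be the constant of Lemma~\ref{lem:stab}.

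\begin{lemma}\label{lem:coins}
Let $d,N\in\N$, $L,B,\eps\in(0,\infty)$, $f\in\Lip_{d,L}$ satisfy $\nn(f,\mathcal G^\pm_{d,B},\eps)\le N$. Then there are a filtration $(\mathcal F_i)_{i=0}^N$, $\mathcal F_{i-1}$-measurable points $X_i\in\R^d$, $\mathcal F_i$-measurable signs $Y_i$ with $\P(Y_i=1|\mathcal F_{i-1})=\frac12$, and an $\mathcal F_N$-measurable $\mathcal U$ with $|\mathcal U|\le\cc B$ such that
\begin{enumerate}[i)]
\item for every Borel function $s\colon\R^d\to[-1,1]$ the probability measure $d\P_s=\prod_{i=1}^N(1+Y_is(X_i))\,d\P$ satisfies $\E_s[|\mathcal U-u_{f,Bs}|^2]\le\eps^2$, and
\item for every Borel set $\Gamma\subseteq\R^d$ and every $z\in\R^d$, with
\begin{equation}\label{eq:Psi}
s_z(x)=\tfrac12\1_\Gamma(x)\sin\big(\tfrac2B\langle z,x\rangle\big),\qquad\Psi(z)=\E\Big[\mathcal U\prod_{i=1}^N(1+Y_is_z(X_i))\Big],
\end{equation}
it holds that
\begin{equation}\label{eq:Psierror}
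|\Psi(z)-f(z)|\le\eps+3\cc\|z\|^3B^{-2}+2\cc\|z\|\,\gamma_d(\R^d\setminus\Gamma)^{1/4}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Take an algorithm with $N$ evaluations and error at most $\eps$ on $\mathcal G^\pm_{d,B}$. By \eqref{eq:stab} we may project its output onto $[-\cc B,\cc B]$. We may also assume that its $N$ points are always distinct: instead of repeating a point, it reuses the stored value and evaluates at an unused point, ignoring the answer. Run the algorithm with the answers $BY_1,\dots,BY_N$, where the $Y_i$ are independent fair signs, independent of the seed. Let $X_i$ be its points and $\mathcal U$ its output, and let $\mathcal F_i$ be generated by the seed and $Y_1,\dots,Y_i$.

Fix $s$. For $j\in\N$ partition $\R^d$ into cubes of side $2^{-j}$, and attach to the cubes independent uniform variables on $[-1,1]$, independent of the seed. Let $g_j(x)=B$ if the variable of the cube containing $x$ is less than $s(x)$, and let $g_j(x)=-B$ otherwise. The field $\zeta_j=g_j-Bs$ is centered and bounded by $2B$, and its values in different cubes are independent. So for all $t\in[0,1)$, in the notation of Lemma~\ref{lem:stab},
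\begin{align*}
\E\Big[\Big|\int\zeta_j\,d\gamma_d\Big|^2\Big]&\le4B^2\,\P\big(\|Z-Z'\|\le\sqrt d\,2^{-j}\big),\\
\E[a_{\zeta_j}(t)^2]&\le4B^2\,\E\big[|\langle Z,Z'\rangle|\1_{\{\sqrt{1-t}\|Z-Z'\|\le\sqrt d\,2^{-j}\}}\big].
\end{align*}
Both bounds tend to $0$ as $j\to\infty$, and $a_{\zeta_j}\le2B$. This, \eqref{eq:stab}, and dominated convergence show that $u_{f,g_j}\to u_{f,Bs}$ in $L^2$.

Next, a seed and a sign vector $y\in\{-1,1\}^N$ determine points $x_1,\dots,x_N$. If these lie in different cubes, then the run on $g_j$ produces the answers $By$ with probability $\prod_i\frac12(1+y_is(x_i))$, exactly as under $\P_s$. Since the $X_i$ are distinct, the $\P_s$-probability that they lie in different cubes tends to $1$. So the law of the output on $g_j$ converges in total variation to the $\P_s$-law of $\mathcal U$. The output on $g_j$ is bounded and has $L^2$-distance at most $\eps$ from $u_{f,g_j}$. Letting $j\to\infty$ proves i).

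Finally, $|\frac B2\sin(\frac2Br)-r|\le\frac23|r|^3B^{-2}$ and H\"older's inequality give
\[
\|Bs_z-\langle z,\cdot\rangle\|_\gamma\le\tfrac23\sqrt{15}\,\|z\|^3B^{-2}+3^{1/4}\|z\|\,\gamma_d(\R^d\setminus\Gamma)^{1/4}.
\]
This, i), \eqref{eq:stab}, and $u_{f,\langle z,\cdot\rangle}=f(z)$ prove ii).
\end{proof}

The lower bounds in Theorem~\ref{thm:rate} now follow by standard arguments. They hold for every Lipschitz nonlinearity.

\begin{proposition}\label{prop:simple}
Let $d\in\N$, $L\in(0,\infty)$, $f\in\Lip_{d,L}$, $\eps\in(0,\frac13]$. Then $\nn(f,\mathcal G^\pm_{d,1},\eps)\ge\frac17\eps^{-2}$. Moreover, every algorithm that approximates $\nabla u_{f,g}$ with error at most $\eps$ on $\{\langle z,\cdot\rangle\colon\|z\|=1\}$ uses at least $\frac89d$ evaluations.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Let $N\ge\nn(f,\mathcal G^\pm_{d,1},\eps)$. Lemma~\ref{lem:coins}~i) with $s\equiv0$ gives $\E[\mathcal U^2]\le\eps^2$. With $s\equiv3\eps$ and the Cauchy-Schwarz inequality it gives $2\eps\le\E_s[\mathcal U]\le\eps(1+9\eps^2)^{N/2}$. Hence $N\ge\frac{2\log2}{9}\eps^{-2}\ge\frac17\eps^{-2}$.

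Next, consider an algorithm for the gradient with $N<d$ evaluations. Let $z$ be uniform on the unit sphere and $g=\langle z,\cdot\rangle$, so that $\nabla u_{f,g}=z$. Since $g$ is linear, we may assume that the points are orthonormal. Let $z^{(i)}$ be the component of $z$ orthogonal to the first $i$ points. Given the seed and the first $i$ answers, $z^{(i)}$ is uniform on a centered sphere in a space of dimension $d-i$. So $\E[\|z^{(i+1)}\|^2]=(1-\frac1{d-i})\E[\|z^{(i)}\|^2]$, and $z^{(N)}$ has conditional mean zero. Hence $\eps^2\ge\E[\|z^{(N)}\|^2]=1-N/d$.
\end{proof}

We now choose the set $\Gamma$ according to the algorithm, so that the region which it samples much more often than $\gamma_d$ does carries no information. What remains of the algorithm is a Gaussian polynomial approximation of the nonlinearity.

\begin{theorem}\label{thm:char}
Assume Setting~\ref{set:poly}. Then the following are equivalent:
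\begin{enumerate}[i)]
\item for all $B,\eps\in(0,\infty)$ it holds that $\sup_d\nn(f_d,\mathcal G_{d,B},\eps)<\infty$,
\item for all $B,\eps\in(0,\infty)$ it holds that $\sup_d\nn(f_d,\mathcal G^\pm_{d,B},\eps)<\infty$, and
\item $(f_d)$ has Gaussian polynomial approximations.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Proposition~\ref{prop:suff} shows that iii) implies i), and i) implies ii) because $\mathcal G^\pm_{d,B}\subseteq\mathcal G_{d,B}$. Assume ii) and let $\eps,R>0$. Choose $B\ge2$ with $3\cc R^3B^{-2}\le\eps$, let $N=\sup_d\nn(f_d,\mathcal G^\pm_{d,B},\eps)$, and choose $D\ge2$ with $2\cc R(N/D)^{1/4}\le\eps$. These numbers do not depend on $d$.

Fix $d$ and apply Lemma~\ref{lem:coins}. The measure $\nu=\sum_{i=1}^N\P(X_i\in\cdot\,)$ has mass $N$. The Hahn decomposition of $D\gamma_d-\nu$ gives a Borel set $\Gamma$ such that $\nu\le D\gamma_d$ on $\Gamma$ and $\nu\ge D\gamma_d$ on its complement. In particular $\gamma_d(\R^d\setminus\Gamma)\le N/D$. So by \eqref{eq:Psierror},
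\begin{equation}\label{eq:three}
\sup_{\|z\|\le R}|\Psi(z)-f_d(z)|\le3\eps.
\end{equation}

Next, we replace the points $X_i$ by standard normal vectors. Let $J\in\{0,1\}$ be independent of $\mathcal F_N$ with $\P(J=1)=1/D$. The measure $\gamma_d-D^{-1}\P(X_i\in\cdot\cap\Gamma)$ is nonnegative and has mass $1-\P(J=1,X_i\in\Gamma)\ge\frac12$. Let $\eta_i'$ be drawn from its normalization, independently of everything else. Put $\eta_i=X_i$ on $\{J=1,X_i\in\Gamma\}$ and $\eta_i=\eta_i'$ otherwise. Then each $\eta_i$ has law $\gamma_d$, and expanding the product in \eqref{eq:Psi} gives
\[
\Psi(z)=D\sum_{I\subseteq\{1,\dots,N\}}\E\Big[J\,\mathcal U\prod_{i\in I}\Big(\tfrac12Y_i\1_\Gamma(X_i)\sin\big(\tfrac2B\langle z,\eta_i\rangle\big)\Big)\Big].
\]
Now expand the sines in power series. The vectors in \eqref{eq:monomial} are allowed to coincide. So the part of degree $j$ in $z$ is a linear combination of elements of $\mathcal M_{d,j}$. Since $|\mathcal U|\le\cc B$ and $2/B\le1$, its coefficients have absolute sum at most $q_j=D\cc B\,2^NN^j/j!$. Moreover,
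\[
\sum_{j\ge0}q_j\mu_jR^j=D\cc B\,2^N\int_\R e^{NR|r|}\,\gamma_1(dr)<\infty.
\]
This justifies the expansion. It also shows that truncating at a degree independent of $d$ changes $\Psi$ by at most $\eps$ on the ball of radius $R$. The truncated series lies in $\mathcal P_{d,k}$ for some $k$ independent of $d$, and by \eqref{eq:three} it is within $4\eps$ of $f_d$ on that ball. This proves iii).
\end{proof}

Finally, we return to the control problem \eqref{eq:control}. For $q>2$, Lemma~\ref{lem:coins} gives much more than the unboundedness implied by Theorem~\ref{thm:sym}.

\begin{corollary}\label{cor:lq}
Let $q\in[1,\infty]$. For $d\in\N$ let $\mathcal K_d$ be the largest closed $\ell^q$-ball centered at $0$ inside the Euclidean unit ball of $\R^d$, let $f_d(z)=\sup_{c\in\mathcal K_d}\langle c,z\rangle$, and let $\mathcal I_d$ be the set of indicator functions of Borel subsets of $\R^d$.
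\begin{enumerate}[i)]
\item If $q\le2$, then $\sup_d\nn(f_d,\mathcal G_{d,B},\eps)<\infty$ for all $B,\eps\in(0,\infty)$. In particular $\sup_d\nn(f_d,\mathcal I_d,\eps)<\infty$.
\item If $q>2$, then for every $\alpha\in(0,1)$ there is $\eps>0$ such that $\nn(f_d,\mathcal I_d,\eps)>d^\alpha$ for all sufficiently large $d$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lq}]
Let $\frac1p+\frac1q=1$, and note that $f_d\in\Lip_{d,1}$. If $q\le2$, then $f_d=\|\cdot\|_{\ell^p}$ with $p\ge2$. For $p=2$ the supremum in \eqref{eq:criterion} is zero. For $p>2$ it is at most $(2R)^{2/p}\tau^{1-2/p}$. So Theorem~\ref{thm:sym} proves i).

Now let $q>2$. Then $p\in[1,2)$ and $f_d=d^{1/2-1/p}\|\cdot\|_{\ell^p}$. Fix an integer $k>2/(1-\alpha)$. The function $|r|^p$ is not a polynomial on $[-1,1]$. So there is a signed measure on $k+1$ points of $[-1,1]$ that annihilates all polynomials of degree less than $k$, but not $|r|^p$. Its normalized positive and negative parts $\nu_0,\nu_1$ have the same moments of order less than $k$, and
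\[
\Delta=\Big|\Big(\int|r|^p\,\nu_0(dr)\Big)^{1/p}-\Big(\int|r|^p\,\nu_1(dr)\Big)^{1/p}\Big|>0.
\]
For $\iota\in\{0,1\}$ let $\sqrt d\,z^\iota$ have i.i.d.\ coordinates with law $\nu_\iota$. Then $\|z^\iota\|\le1$, and the law of large numbers shows that $|\E[f_d(z^0)]-\E[f_d(z^1)]|\to\Delta$ as $d\to\infty$.

Choose $B\ge2$ with $3\cc B^{-2}\le\Delta/8$, and let $\eps=\Delta/(16B)$. Suppose that $\nn(f_d,\mathcal I_d,\eps)\le N=\lfloor d^\alpha\rfloor$ for infinitely many $d$, and consider only these $d$. Since $f_d$ is positively homogeneous, $u_{f_d,B(2g-1)}=B(2u_{f_d,g}-1)$. Hence $\nn(f_d,\mathcal G^\pm_{d,B},\Delta/8)\le N$. Apply Lemma~\ref{lem:coins} with $\Gamma=\{x\colon\|x\|_\infty\le\log d\}$. Since $\gamma_d(\Gamma)\to1$, \eqref{eq:Psierror} shows that
\begin{equation}\label{eq:gap}
\liminf_{d\to\infty}|\E[\Psi(z^0)]-\E[\Psi(z^1)]|\ge\Delta/2.
\end{equation}

Next, fix $z\in\R^d$ and a coordinate vector $e_l$. Since $\Gamma$ is bounded, \eqref{eq:Psi} defines an entire function $\tau\mapsto\Psi(z+\tau e_l)$. It satisfies
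\[
\Psi(z+\tau e_l)=\E_{s_z}\Big[\mathcal U\prod_{i=1}^N(1+\Xi_iD_i(\tau))\Big],
\]
where $\Xi_i=Y_i/(1+Y_is_z(X_i))$ and $D_i(\tau)=s_{z+\tau e_l}(X_i)-s_z(X_i)$. We have $|\Xi_i|\le2$ and $\E_{s_z}[\Xi_i|\mathcal F_{i-1}]=0$, and $D_i(\tau)$ is $\mathcal F_{i-1}$-measurable. Let $r_d=(\sqrt N\log d)^{-1}$ and $|\tau|\le r_d$. Since $|\cos w|\le2$ for $|\operatorname{Im}w|\le1$, we have $|D_i(\tau)|\le N^{-1/2}$. Hence
\[
\E_{s_z}\big[|1+\Xi_iD_i(\tau)|^2\,\big|\,\mathcal F_{i-1}\big]\le1+4/N,
\]
and the Cauchy-Schwarz inequality gives $|\Psi(z+\tau e_l)|\le e^2\cc B$. For large $d$ we have $d^{-1/2}\le r_d/2$. Cauchy's estimates then show that on $|\tau|\le d^{-1/2}$ this function differs from its Taylor polynomial of degree $k-1$ at $0$ by at most $2e^2\cc B(\sqrt d\,r_d)^{-k}$.

Finally, take $z^0$ and $z^1$ independent, and replace the coordinates of $z^0$ by those of $z^1$ one at a time. At each step, expand in the coordinate being replaced around $0$. The two Taylor polynomials have equal expectations, because the moments of $\nu_0$ and $\nu_1$ agree up to order $k-1$. Therefore
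\[
|\E[\Psi(z^0)]-\E[\Psi(z^1)]|\le4e^2\cc B\,d\,\big(d^{\alpha-1}\log^2d\big)^{k/2}.
\]
Since $k(1-\alpha)>2$, the right-hand side tends to $0$. This contradicts \eqref{eq:gap} and proves ii).
\end{proof}

\end{document}
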